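# Large-Alphabet Capacity of Semi-Quantitative Group Testing under Inclusion Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-quantitative group testing (SQGT) with $q$-ary sample amounts and $Q$-ary outcomes has a simple decoder, which accepts a subject when its syndrome is included in the test results. We ask what fraction of the SQGT capacity this decoder can reach with vanishing error probability. For a fixed number $m\ge2$ of positives and any quantizer, we give a single-letter formula for its best rate. The formula is accurate to $O(\log m+\log\log L)$ bits, where $L$ is the number of outcomes that one subject can produce. For equidistant thresholds, the fraction tends to $(1-1/m)^{m-1}$ as $L\to\infty$. For optimized thresholds with $q=Q^a$, $a\ge1$ and $Q\to\infty$, it tends to an explicit piecewise linear function of $a$ that is always below one. The rate estimates for these two cases extend to $m=N^{o(1)}$ positives among $N$ subjects. For $m=N^\beta$ with $0<\beta<1$, no alphabet yields more than $O(1/\beta)$ bits per test.

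## I. Introduction

In non-adaptive group testing, $m$ positives among $N$ subjects must be found from $n$ pooled tests chosen in advance. Emad and Milenkovic [1] introduced semi-quantitative group testing (SQGT) to model instruments of limited precision. Each subject contributes one of $q$ possible amounts to a test, and the total amount from the positives is reported through a $Q$-level quantizer.

Two separate lines of analysis appear in [1]. The first determines the capacity of SQGT, with no restriction on the decoder. The second introduces SQ-disjunct codes, which extend the codes of Kautz and Singleton [3] and are decoded in time $O(nN)$ by an inclusion check on each subject. We ask the question that joins the two: *how much of the capacity can the inclusion check attain, and which thresholds suit it best?*

To our knowledge, this question has been studied only for conventional binary tests. There the best rate lies between $(\ln2-o(1))/m$ and $1/m$ [4]. The SQ-disjunct constructions of [1], [2] scale a binary code or draw independent entries, and both methods give rates that stay bounded as the alphabets grow (see Remark 2). Later schemes that exploit many levels [5] or selectable thresholds [6] use other decoders.

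We answer the question to first order for large alphabets. For fixed $m$, the decoder attains a fraction $(1-1/m)^{m-1}$ of capacity with equidistant thresholds. With optimized thresholds and $q\ge Q\to\infty$, the fraction tends to one if and only if $q$ is superpolynomial in $Q$. Our converses hold for all codes. We do not determine the exact best rate for a given small alphabet.

Several ingredients come from communication theory. The constant $(1-1/m)^{m-1}$ is the symmetric throughput of the collision channel of Massey and Mathys [7], whose combination of protocol sequences and erasure coding we borrow. At integer $a$, our constants are the throughputs of slotted ALOHA with several power levels, a scheme due to Metzner [8]. We also use Berger's unordered codes [9], constant-composition coding for a prescribed decoder [10], and the view of interference as erasing low-order digits [11].

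Section II fixes the model. Section III treats arbitrary quantizers, and Section IV treats optimal and equidistant ones. Section V contains the code constructions, and Section VI lets $m$ grow with $N$.

## II. SQGT with Inclusion Decoding

We write $[k]=\{0,\dots,k-1\}$ and $x^+=\max(x,0)$, and $\log$ has base two. Inequalities, maxima and floors of vectors are taken coordinatewise. Constants in $O(\cdot)$ are absolute unless a subscript is shown.

A code assigns a codeword $\mathbf x_i\in[q]^n$ to each of $N$ subjects. The thresholds are integers $0=\eta_0<\eta_1<\dots<\eta_{Q-1}$, and $g(v)=\max\{r:\eta_r\le v\}$ is the quantizer. The set $\mathcal D$ of positives is a uniformly random set of $m\ge2$ subjects. The test results are
$$\mathbf y=g\Big(\sum_{i\in\mathcal D}\mathbf x_i\Big),$$
with $g$ applied to each coordinate.

**Definition 1:** The *inclusion decoder* accepts subject $i$ if $g(\mathbf x_i)\le\mathbf y$. It accepts every positive. Its error probability $P_e$ is the probability that it accepts at least one negative.

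Thus SQ-disjunct codes are the codes with $P_e=0$. Let
$$\mathcal T=\{\eta_r:\eta_r\le q-1\},\qquad L=|\mathcal T|.$$
Note that $0\in\mathcal T$. We assume $L\ge2$.

**Proposition 1:** Rounding all entries of a code down to $\mathcal T$ does not increase $P_e$. For a code over $\mathcal T$, subject $i$ is accepted if and only if
$$\mathbf x_i\le\sum_{j\in\mathcal D}\mathbf x_j.\tag{1}$$

*Proof:* Rounding preserves $g(\mathbf x_i)$ and does not increase $\mathbf y$. Also, $g(v)\ge r$ is equivalent to $v\ge\eta_r$. ∎

From now on, all codes are over $\mathcal T$.

## III. Inclusion Capacity of SQGT

The rate of a code is $(\log N)/n$. Until Section VI, $m$ is fixed while $N\to\infty$. With an unrestricted decoder, the capacity is [1, Sec. III]
$$C=\frac1m\max_P H\big(g(X_1+\dots+X_m)\big),\tag{2}$$
where the $X_j$ are i.i.d. with law $P$ on $[q]$.

**Definition 2:** The *inclusion capacity* $C_{\rm inc}$ is the supremum of the limiting rates of code sequences with $N\to\infty$ and $P_e\to0$. We write $C^*$ and $C^*_{\rm inc}$ for the maxima of $C$ and $C_{\rm inc}$ over all thresholds, given $q$ and $Q$.

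Our formula measures the information in one sample amount that lies above the largest competing amount. For an integer $\mu\ge2$, let $X_1,\dots,X_\mu$ be i.i.d. with law $P$ on $\mathcal T$. Put
$$Z=\max_{j\ge2}X_j,\qquad W=\Big\lfloor\frac{X_1}{Z+1}\Big\rfloor,\qquad D_\mu=\max_P H(W\mid Z).$$

**Proposition 2:** Let $2\le\mu\le m$ and $t=\lfloor m/\mu\rfloor$. Every code satisfies
$$(1-P_e-m^2/N)\,t\log N\le nD_\mu+t\log m+1.\tag{3}$$
In particular, $C_{\rm inc}\le D_\mu/t$.

*Proof:* Draw $m$ subjects independently and uniformly. Let $E$ be the event that they are distinct and are decoded correctly. Then $\Pr(E^c)\le P_e+m^2/N$.

Split the first $\mu t$ draws into $\mu$ groups of size $t$. Let $\mathbf I$ be the first group, and let $\mathbf X_j$ be the maximum of the codewords in group $j$. Form $\mathbf Z$ and $\mathbf W$ coordinatewise as above.

The vector $\mathbf U$ with entries $W_k(Z_k+1)+Z_k$ satisfies $\mathbf X_1\le\mathbf U\le\mathbf X_1+\mathbf Z$. The list $\{i:\mathbf x_i\le\mathbf U\}$ is a function of $(\mathbf W,\mathbf Z)$ and contains the first group. On $E$, every member of the list satisfies (1), so the list has at most $m$ members. Therefore
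$$H(\mathbf I\mid\mathbf W,\mathbf Z)\le1+t\log m+\Pr(E^c)\,t\log N.$$
Since $\mathbf I$ is independent of $\mathbf Z$,
$$t\log N=H(\mathbf I\mid\mathbf Z)\le\sum_kH(W_k\mid Z_k)+H(\mathbf I\mid\mathbf W,\mathbf Z).$$
In each coordinate the $\mu$ group maxima are i.i.d. on $\mathcal T$, so each term of the sum is at most $D_\mu$. ∎

Section V proves two achievability bounds, which we state here for use below. The first holds for every quantizer:
$$mC_{\rm inc}\ge(1-1/m)^{m-1}\log L.\tag{4}$$

For the second, take a finite set of *levels*. Give each level $v$ a law $P_v$ on $\mathcal T$, with mean $\sigma_v$. Write $h_v(s)=H(\lfloor X/s\rfloor)$ for $X\sim P_v$. Let $V_1,\dots,V_m$ be i.i.d. levels. Let $S$ be a positive integer determined by $V_2,\dots,V_m$, with $S\ge\sum_{j\ge2}\sigma_{V_j}$. Then
$$C_{\rm inc}\ge\rho:=\mathbb E\big(h_{V_1}(S)-3\big)^+.\tag{5}$$

**Theorem 1:** For every $m\ge2$ and every quantizer with $L\ge2$,
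$$D_m-\log\lceil\log L\rceil-2\log(m+1)-4\le C_{\rm inc}\le D_m,$$
$$(1-1/m)^{m-1}\log L\le mC_{\rm inc}\le\log L.$$
Hence, for fixed $m$, the ratio $C_{\rm inc}/D_m$ tends to one as $L\to\infty$, uniformly over quantizers.

*Proof:* Proposition 2 gives $C_{\rm inc}\le D_m$. The output of the decoder depends only on the numbers $\min(y_k,L-1)$, so $(1-P_e)\binom Nm\le L^n$. Together with (4), this proves the second line.

For the remaining bound, let $P$ attain $D_m$ and put $h(s)=H(\lfloor X/s\rfloor)$ for $X\sim P$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $(0,1]$. Choose a nondecreasing $\psi:(0,1]\to\mathcal T$ with $\psi(\xi_j)\sim P$.

Put $b=m\lceil\log L\rceil$ and $V_j=\lceil b\xi_j\rceil$. Let $P_v$ be the law of $\psi(\xi_1)$ given $V_1=v$, and take
$$S=m\Big(1+\max_{j\ge2}\psi(V_j/b)\Big).$$
The level $V_1$ is independent of $S$ and takes $b$ values. Thus (5) gives $C_{\rm inc}\ge\mathbb Eh(S)-\log b-3$.

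Now let $\xi_j'\in(0,1]$ equal $\xi_j+1/b$ modulo one, and let $Z'=\max_{j\ge2}\psi(\xi_j')$. Then $D_m=\mathbb Eh(Z'+1)$.

With probability at least $1-m/b$, no $\xi_j$ wraps around, and then $S\le m(Z'+1)$. In this case an interval of length $S$ meets at most $m+1$ cells of length $Z'+1$, so $h(Z'+1)\le h(S)+\log(m+1)$. In all cases, $h(Z'+1)\le\log L$. Hence $D_m\le\mathbb Eh(S)+\log(m+1)+1$, and the bound follows. ∎

**Remark 1:** Geometric thresholds asymptotically attain the bound $\log L$. Suppose that $\eta_{r+1}\ge2\eta_r$, and let $P$ be uniform on $\mathcal T$. Distinct values $X_1>Z$ then give distinct nonzero values of $W$, so
$$D_m\ge\Pr(X_1>Z)\log L\ge(1/m-1/L)\log L.$$
Thus $mC_{\rm inc}\sim\log L$ for fixed $m$. Such thresholds require $q$ to be exponential in $L$, which leads to the tradeoff studied next.

## IV. Optimal and Equidistant Thresholds

**Definition 3:** Let $\kappa_m(0)=\kappa_\infty(0)=0$. For integers $j\ge1$, let
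$$\kappa_m(j)=\Big(\frac{m-1}{m-\kappa_m(j-1)}\Big)^{m-1},\qquad \kappa_\infty(j)=e^{\kappa_\infty(j-1)-1}.$$
Extend both functions to real $a\ge0$ by linear interpolation.

By induction, both functions are increasing and less than one. We also have, for integers $j\ge0$ and real $a\ge0$,
$$1-\kappa_\infty(j)\le\frac2{j+2},\qquad0\le\kappa_m(a)-\kappa_\infty(a)\le\frac2{m-1}.\tag{6}$$
The first bound follows by induction from $1-e^{-\delta}\le2\delta/(2+\delta)$. For the second, note that for $0\le\delta\le1$,
$$e^{-\delta}\le\Big(1+\frac\delta{m-1}\Big)^{-(m-1)}\le e^{-\delta}+\frac{\delta^2}{2(m-1)}.$$
Take $\delta=1-\kappa_m(j)$. The difference $\kappa_m-\kappa_\infty$ stays nonnegative, and it grows by at most $2/((m-1)(j+2)^2)$ from $j$ to $j+1$. Summing over $j$ proves (6).

**Proposition 3:** Let $\theta_1,\dots,\theta_m$ be i.i.d. on $[0,a]$, and put
$$\theta^*=\max_{j\ge2}\theta_j,\qquad\Gamma=\min\{1,(\theta_1-\theta^*)^+\}.$$
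Then $m\,\mathbb E\Gamma\le\kappa_m(a)$. With $J=\lfloor a\rfloor$, equality is attained by a law that is supported on
$$\Theta=\{0,1,\dots,J\}\cup\{a-J,a-J+1,\dots,a\}$$
and satisfies $m\Pr(\theta_1>0)\le J+1$.

*Proof:* The number $\Gamma$ is the length of the set $\{s:\theta^*<s\le\theta_1<s+1\}$. With $F(s)=\Pr(\theta_1<s)$, it follows that
$$m\,\mathbb E\Gamma=\int_0^am\big(F(s+1)-F(s)\big)F(s)^{m-1}\,ds.$$
Group the points of $(0,a]$ by their residue $s_0\in(0,1]$ modulo one. A residue has $J+1$ points if $s_0\le a-J$, and $J$ points otherwise. A residue with $j$ points contributes
$$\sum_{i=1}^jm(F_{i+1}-F_i)F_i^{m-1},$$
where $F_i=F(s_0+i-1)$ and $F_{j+1}=1$.

We claim that the maximum of this sum over $0\le F_1\le\dots\le F_j\le1$ is $\kappa_m(j)$. Put $\tau=F_j$. By homogeneity and induction, the largest value for a given $\tau$ is
$$m(1-\tau)\tau^{m-1}+\kappa_m(j-1)\tau^m.$$
This is maximized at $\tau_j=(m-1)/(m-\kappa_m(j-1))$, where it equals $\tau_j^{m-1}=\kappa_m(j)$. The maximizer of the sum is $F_i=\tau_i\tau_{i+1}\cdots\tau_j$. Integrating over $s_0$ proves the upper bound.

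Since $1-1/m=\tau_1\le\tau_2\le\dots<1$, the maximizers for $J$ and $J+1$ points interlace:
$$\tau_i\cdots\tau_{J+1}\le\tau_i\cdots\tau_J\le\tau_{i+1}\cdots\tau_{J+1}.$$
Using the maximizer on every residue therefore defines a nondecreasing, left-continuous $F$. It describes a law on $\Theta$ with $\Pr(\theta_1=0)\ge(1-1/m)^{J+1}\ge1-(J+1)/m$. ∎

**Theorem 2:** Let $m\ge2$, $q\ge Q\ge4$ and $a=\log q/\log Q$. Then
$$mC^*_{\rm inc}=\kappa_m(a)\log Q+O(\log\log Q),$$
with an error term that is uniform in $m$ and $q$.

*Proof:* Write $\ell=\log Q$.

*Converse.* Fix any thresholds, and consider the variables that define $D_\mu$. Put $\theta_j=\log(X_j+1)/\ell\in[0,a]$, and define $\Gamma$ from these $\mu$ variables. Let
$$G=\min\{\lceil\log(W+1)\rceil,\lceil\ell\rceil\}.$$
Given $Z$ and $G$, the variable $W$ takes at most $2^G$ values. When $G=\lceil\ell\rceil$, this holds because $L\le Q$.

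The event $G\ge1$ is the event $X_1>Z$, whose probability is at most $1/\mu$. On this event, $G-1\le\min(\ell,\log W)\le\ell\Gamma$. Also, $H(G)\le\mu^{-1}\log(e\mu\lceil\ell\rceil)$. Since $H(W\mid Z)\le\mathbb EG+H(G)$, Proposition 3 gives
$$\mu D_\mu\le\kappa_\mu(a)\ell+\log(2e\mu\lceil\ell\rceil).\tag{7}$$

If $m\le\lceil\ell\rceil^2$, apply Proposition 2 with $\mu=m$. Otherwise, apply it with $\mu=\lceil\ell\rceil$. In that case $m/(\mu t)\le1+1/\ell$, and $\kappa_\mu(a)\le\kappa_m(a)+4/\ell$ by (6). Both cases give $mC_{\rm inc}\le\kappa_m(a)\ell+O(\log\ell)$.

*Achievability.* We may assume $Q\ge8$, since the error term absorbs smaller $Q$. We may also replace $a$ by $\min(a,\ell)$, which changes $\kappa_m(a)\ell$ by at most $2$ by (6).

Take the levels $\theta\in\Theta$ with the extremal law of Proposition 3. There are at most $A=2\ell+2$ of them. Put
$$R_\theta=\lfloor Q^\theta\rfloor,\qquad k_\theta=\min(R_\theta,\lfloor Q/A\rfloor),\qquad d_\theta=\lfloor R_\theta/k_\theta\rfloor.$$
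Let $P_\theta$ be uniform on $\{0,d_\theta,\dots,(k_\theta-1)d_\theta\}$. These progressions lie in $[q]$ and have at most $Q$ elements in total, so we can choose thresholds that contain all of them.

An interval of $s$ integers has $P_\theta$-probability at most
$$\frac1{k_\theta}+\frac s{k_\theta d_\theta}\le\frac{2A}Q+\frac{6s}{Q^\theta}.$$
Hence $h_\theta(s)\ge\min(\ell,\ell\theta-\log s)-\log(2A+6)$.

Level $0$ always contributes the amount $0$. We may therefore apply (5) with $S=\lceil\nu Q^{\theta^*}\rceil$, where $\nu=1+|\{j\ge2:\theta_j>0\}|$. This gives
$$m\rho\ge\kappa_m(a)\ell-m\,\mathbb E\Big[\mathbf 1_{\{\theta_1>\theta^*\}}\big(\log\nu+\log(2A+6)+4\big)\Big].$$
On the indicated event, $\nu$ equals the total number $\nu'$ of nonzero levels, and $\mathbb E\nu'\le J+1$. At most one of the $m$ levels is a strict maximum. By symmetry and Jensen's inequality, the subtracted term is at most $\log(J+2)+\log(2A+6)+4=O(\log\ell)$. ∎

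For $q\ge Q$, formula (2) gives $\log(Q/m)\le mC^*\le\log Q$. The lower bound uses $\eta_r=r$ and the uniform law on $[\lceil Q/m\rceil]$. Consequently, for fixed $m$,
$$C^*_{\rm inc}/C^*=\kappa_m(a)+o(1)\qquad(Q\to\infty).$$
By (6) and the fact that $\kappa_m(a)<1$, this ratio tends to one exactly when $a\to\infty$.

**Table I.** The limiting fraction $\kappa_m(a)$ of capacity attained by the inclusion decoder.

| $m$ | $q=Q$ | $q=Q^2$ | $q=Q^3$ | $q=Q^4$ |
|---|---|---|---|---|
| 2 | 1/2 | 2/3 | 3/4 | 4/5 |
| 3 | 0.444 | 0.612 | 0.702 | 0.757 |
| 10 | 0.387 | 0.553 | 0.646 | 0.707 |
| $\to\infty$ | 0.368 | 0.531 | 0.626 | 0.688 |

Raising $q$ beyond $Q$ has no first-order effect on $C^*$, yet Table I shows that it keeps helping the inclusion decoder. The thresholds in the proof resemble a floating-point scale, with a few orders of magnitude that are each divided evenly. By contrast, the next theorem shows that equidistant thresholds are asymptotically the worst choice for a given $L$.

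**Theorem 3:** Let $m\ge2$, $L\ge4$ and $\mathcal T=\{0,\eta,\dots,(L-1)\eta\}$. Then
$$0\le mC_{\rm inc}-(1-1/m)^{m-1}\log L\le\min\{O_m(1),\,O(\log\log L)\}.$$

*Proof:* The lower bound is (4). Condition (1) is invariant under scaling, so we may assume $\mathcal T=[L]$. Theorem 2 with $q=Q=L$ gives the bound $O(\log\log L)$.

For the other bound, consider the variables that define $D_m$. Put $\lambda=\lceil\log L\rceil$, $G_j=\lceil\log(X_j+1)\rceil$ and $G^*=\max_{j\ge2}G_j$. Since $W<2^{G_1-G^*+1}$,
$$H(W\mid Z)\le H(G_1)+\mathbb E(G_1-G^*)^++1.$$

Let $F_i=\Pr(G_1\le i)$ and $\Delta=\sum_{i=0}^{\lambda-1}(F_i-1+1/m)^2$. The function $x^{m-1}(1-x)$ has a unique, nondegenerate maximum on $[0,1]$, at $x=1-1/m$. So there is a $c_m>0$ such that
$$\mathbb E(G_1-G^*)^+=\sum_{i=0}^{\lambda-1}F_i^{m-1}(1-F_i)\le\frac{\lambda\kappa_m(1)}m-c_m\Delta.$$

Put $d=\min(G_1,\lambda-G_1)$. For $1\le i\le\lambda/2$, monotonicity of $F$ gives
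$$\Pr(d\ge i)=F_{\lambda-i}-F_{i-1}\le2\sqrt{\Delta/i}.$$
Thus $\mathbb E\log(1+d)=O(\sqrt\Delta)$. Comparison with the law proportional to $(1+d)^{-2}$ gives $H(G_1)\le2+2\,\mathbb E\log(1+d)$. Finally, $O(\sqrt\Delta)-c_m\Delta\le O_m(1)$, and $C_{\rm inc}\le D_m$ finishes the proof. ∎

If the equidistant thresholds cover all possible sums, as in [1], then (2) gives $\log L\le mC\le\log(mL)$. Hence $C_{\rm inc}/C\to(1-1/m)^{m-1}$ for fixed $m$ as $L\to\infty$.

## V. Code Construction for Inclusion Decoding

Both constructions divide the subjects into $M$ *classes* whose sizes differ by at most one. The positives then lie in distinct classes with probability at least $1-m^2/M$. A few *header* tests reject the classes that contain no positive. The remaining tests are grouped into *slots*, and the part of a codeword in one slot is a *packet*. The packets separate each positive from its classmates.

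### A. Combinatorial Construction

To form a packet, take $B$ digits $d_k\in[L]$. Append the base-$L$ expansion of $\sum_k(L-1-d_k)$, written with $B'=\lceil\log_L(BL)\rceil$ digits. Then replace each digit $r$ by $\eta_r$. Lowering the first $B$ digits raises the appended number, so distinct packets are incomparable [9].

Let $M\ge m$, and let $B$ be large enough that $2^{\lfloor B\log L\rfloor}\ge m^{M-1}$. Represent the elements of a field $\mathbb F$ of size $2^{\lfloor B\log L\rfloor}$ by distinct packets.

Index the slots by $\mathbf s\in[m]^M$, and call class $c$ *active* in slot $\mathbf s$ if $s_c=0$. Each class has one subject for every word of a Reed–Solomon code over $\mathbb F$, of length $m^{M-1}$ and dimension $k=m^{M-m}(m-1)^{m-1}$. A subject places the symbols of its word in its active slots and is zero in the other slots. Each class also has one header test, which contains exactly its subjects, in amount $\eta_1$.

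**Theorem 4:** For this code, the inclusion decoder is correct whenever the $m$ positives lie in distinct classes. Consequently, (4) holds.

*Proof:* An accepted subject passes its header test, so it shares its class with a positive. In exactly $k$ slots, that class is active while the other $m-1$ positive classes are not. In these slots, (1) and incomparability force the two subjects to have equal packets. Their Reed–Solomon words agree in $k$ positions, so the subjects coincide.

The code has $N=M|\mathbb F|^k$ and $n=M+(B+B')m^M$. As $B\to\infty$, its rate tends to $(m-1)^{m-1}m^{-m}\log L$. Letting $M\to\infty$ makes the error probability vanish. ∎

### B. Probabilistic Construction

With several levels, a packet must remain useful when weaker packets are added to it. Constant composition achieves this, because it turns the one-sided condition (1) into approximate equality.

**Theorem 5:** The rate $\rho$ in (5) is achievable with inclusion decoding.

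*Proof:* Assume $\rho>0$. Let $\mathcal A_v$ consist of the vectors in $\mathcal T^B$ in which each nonzero $x$ occurs exactly $\lfloor BP_v(x)\rfloor$ times. The entries of such a packet sum to at most $B\sigma_v$.

Fix $\mathbf p\in\mathcal A_v$, an integer $s\ge1$, and a nonnegative integer vector $\mathbf w$ whose entries sum to at most $Bs$. We claim that a uniformly random $\mathbf p'\in\mathcal A_v$ satisfies
$$\Pr(\mathbf p'\le\mathbf p+\mathbf w)\le2^{-B(h_v(s)-3)^+},\tag{8}$$
provided that $B$ is large enough in terms of the laws $P_v$.

Suppose that $\mathbf p'\le\mathbf p+\mathbf w$. Then the vector $\lfloor(\mathbf p+\mathbf w)/s\rfloor-\lfloor\mathbf p'/s\rfloor$ is nonnegative. Since $\mathbf p'$ is a rearrangement of $\mathbf p$, its entries sum to at most $\sum_k\lceil w_k/s\rceil\le2B$. This leaves at most $\binom{3B}B\le(27/4)^B$ possibilities for $\lfloor\mathbf p'/s\rfloor$.

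Unconditionally, $\lfloor\mathbf p'/s\rfloor$ is uniform on a type class of size $2^{B(h_v(s)+o(1))}$. The $o(1)$ is uniform in $s$, because $\mathcal T$ has finitely many partitions. Since $27/4<8$, claim (8) follows. Fix such a $B$.

Now use $K$ slots. For each class and slot, draw a level independently. Give each subject, in each slot, an independent uniform packet from $\mathcal A_v$, where $v$ is the level of its class there. Add $n_0=\lceil2e(m+1)\ln M\rceil$ header tests. Each class joins each header test independently with probability $1/(m+1)$, in amount $\eta_1$.

Fix positives in distinct classes. A header test rejects any given other class with probability at least $1/(e(m+1))$. So all other classes are rejected, except with probability $1/M$.

Consider one positive. In slot $k$, let $r_k$ be the value of $(h_{V_1}(S)-3)^+$, where $V_1$ is its level and $V_2,\dots,V_m$ are the levels of the other positives. The $r_k$ are i.i.d. in $[0,\log L]$ with mean $\rho$. Given the levels and the packets of the positives, (8) shows that each classmate is accepted with probability at most $2^{-B\sum_kr_k}$.

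Let $0<\epsilon<1/2$. The Chernoff bound for $\sum_kr_k$ and a union bound give
$$\mathbb EP_e\le\frac{m^2+1}M+m\exp\Big(-\frac{\epsilon^2K\rho}{2\log L}\Big)+N2^{-(1-\epsilon)BK\rho}.\tag{9}$$
Take $M=m^2\lceil\log N\rceil$ and $K=\lceil\log N/((1-2\epsilon)B\rho)\rceil$. Then (9) tends to zero, and
$$n\le\frac{\log N}{(1-2\epsilon)\rho}+B+O(m\log M).\tag{10}$$
Letting $\epsilon\to0$ proves the theorem. ∎

**Remark 2:** Codes with i.i.d. entries fail at every rate above $(\log e)/m$, whatever the alphabets. Let $F(x)=\Pr(X\le x)$. Given the codewords of the positives, the negatives are accepted independently, each with probability at least $\prod_kF(\max_{i\in\mathcal D}x_{k,i})$. Each factor stochastically dominates the maximum of $m$ uniform variables, so its natural logarithm has mean at least $-1/m$. The law of large numbers gives the claim. (The rate printed in [1, Theorem 3] can exceed this bound. Its proof requires the number of non-separating rows but counts the separating ones.)

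## VI. A Growing Number of Positives

Fix the alphabets and thresholds, and let $m=m(N)$. Let $\widetilde C$ be the supremum of $\liminf(m\log N)/n$ over code sequences with $P_e\to0$. For constant $m$, this normalization corresponds to $mC_{\rm inc}$.

**Theorem 6:**

(a) Suppose that $m\to\infty$ and $\log m=o(\log N)$. For $q\ge Q\ge4$ and $a=\log q/\log Q$, the maximum of $\widetilde C$ over thresholds is $\kappa_\infty(a)\log Q+O(\log\log Q)$. For equidistant thresholds with $L\ge4$, we have $\widetilde C=e^{-1}\log L+O(\log\log L)$.

(b) Suppose that $m=N^{\beta+o(1)}$ with $0<\beta<1$. Then $\widetilde C\le93/\beta$ for all alphabets and thresholds.

*Proof:* (a) The converse follows from (3), (6) and (7) with $\mu=\lceil\log Q\rceil$.

For achievability, the laws $P_\theta$ in the proof of Theorem 2 do not depend on $m$. Hence neither the thresholds nor $B$ depend on $m$. Since $\log m=o(\log N)$, the bound (9) still tends to zero, and the last two terms of (10) are $o(m\log N)$. The estimate for $m\rho$ in that proof, together with (6), gives the result. The equidistant case is the case $q=Q=L$, after scaling.

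(b) We adapt the disguised-item method of [12], [13] to ordered amounts. Fix $0<\epsilon<\min(1/4,1/\beta-1)$. Since $64\log e<93$, it suffices to show that $n\le(m\ln m)/64$ forces $P_e\to1$, uniformly over codes.

By drawing the positives from a random subpopulation, we may assume $N=\lceil m^{1+\epsilon}\rceil$. We may also let each subject be positive independently with probability $p=m/(2N)$. Indeed, with high probability this set has at most $m$ members and can be completed at random to size $m$. An accepted negative stays accepted, and it is added with probability $o(1)$.

Order the subjects in each test by decreasing amount, and put $\Lambda=\lceil2p^{-1}\ln m\rceil$. With probability at least $1-n/m^2$, every test has a positive among its first $\Lambda$ subjects. Call this event $E$.

Call a subject *light* if it is among the first $\Lambda$ in at most $d=2n\Lambda/N=O(\log^2m)$ tests. At least $N/2$ subjects are light. For each test, list in order the light subjects among its first $\Lambda$. For a light subject $i$, let $E_i$ be the event that every list containing $i$ has a positive before $i$. On $E\cap E_i$, subject $i$ is accepted.

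Apply Harris's inequality to each $E_i$, and sum over the light subjects that head no list:
$$\sum_i-\ln\Pr(E_i)\le n\sum_{r\ge1}-\ln(1-e^{-pr})\le\frac{\pi^2n}{6p}\le\frac{4nN}m.$$
Hence, for large $m$, at least $N/2-n-N/8\ge N/4$ light subjects have $\Pr(E_i)\ge e^{-32n/m}\ge m^{-1/2}$.

For such a subject, the event that $E_i$ holds and $i$ is negative has probability at least $(1-p)m^{-1/2}$. It depends only on $i$ and the at most $d\Lambda$ subjects that share a list with $i$. Sharing a list is symmetric, so a greedy choice gives at least
$$\frac N{4(d\Lambda+1)^2}\ge m^{1-\epsilon-o(1)}$$
of these events that depend on disjoint sets of subjects. They are independent and $1-\epsilon>1/2$, so one of them occurs with probability tending to one. Together with $E$, it produces an error. ∎

## References

[1] A. Emad and O. Milenkovic, "Semi-quantitative group testing," in *Proc. IEEE ISIT*, 2012; arXiv:1202.2887.

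[2] A. Emad and O. Milenkovic, "Semiquantitative group testing," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014; see also arXiv:1210.2484.

[3] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.

[4] A. G. D'yachkov, I. V. Vorob'ev, N. A. Polyansky, and V. Yu. Shchukin, "Almost disjunctive list-decoding codes," *Probl. Inf. Transm.*, vol. 51, no. 2, 2015.

[5] M. Cheraghchi, R. Gabrys, and O. Milenkovic, "Semiquantitative group testing in at most two rounds," arXiv:2102.04519, 2021.

[6] T.-K. Tran, D. McMorrow, and J. Scarlett, "Group testing with selectable thresholds," arXiv:2607.14448, 2026.

[7] J. L. Massey and P. Mathys, "The collision channel without feedback," *IEEE Trans. Inf. Theory*, vol. 31, no. 2, 1985.

[8] J. J. Metzner, "On improving utilization in ALOHA networks," *IEEE Trans. Commun.*, vol. 24, no. 4, 1976.

[9] J. M. Berger, "A note on error detection codes for asymmetric channels," *Inf. Control*, vol. 4, 1961.

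[10] I. Csiszár and P. Narayan, "Channel capacity for a given decoding metric," *IEEE Trans. Inf. Theory*, vol. 41, no. 1, 1995.

[11] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[12] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

[13] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, vol. 30, no. 6, 2021.
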